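# Robust regression and classification with arbitrary covariates: the exact statistical query risk for finite-valued responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimates for generalized linear models are usually analysed under regularity conditions on the covariates, and without a guarantee that they can be computed. We determine what is achievable when the covariates, recorded to finite precision, have an arbitrary distribution. The response takes finitely many values. Its conditional law is only known to lie in a convex set that depends continuously on the linear predictor $t\in[-\infty,\infty]$. This covers contaminated responses, mean–variance models and non-monotone links.

Under a separation condition, automatic for binary responses, we give a formula for the minimax risk of statistical query procedures of polynomial complexity. It holds for every continuous loss with a continuous Bayes risk, and a polynomial-time estimate attains it to any fixed accuracy. For logistic regression with responses replaced with probability $\varepsilon\le1/3$, and a symmetric Bregman divergence with normalized generating function $q$, this risk is exactly $q\{\varepsilon/(1-\varepsilon)\}$. For the usual divergences, such procedures therefore break down at $\varepsilon=1/3$, while unrestricted estimates remain informative for all $\varepsilon<1/2$. The computational lower bounds concern statistical query procedures only.

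**Keywords** Breakdown point · Bregman divergence · Leverage · Minimax risk · Statistical queries

## 1 Introduction

Large-dimensional data often contain both faulty responses and covariates of very different magnitudes. The classical remedy for the generalized linear model (GLM) is to bound the score and downweight points of high leverage (Künsch et al., 1989; Cantoni & Ronchetti, 2001). Zhang et al. (2023) carried this programme over to the Bregman divergence (BD) and to incompletely specified response distributions. Their theory assumes bounded covariates and a bounded linear predictor, and it concerns either a local minimizer or a convex loss. They left open the breakdown point, the efficient computation of a consistent solution, and the choice of weights.

Behind these questions lies a more basic one: *how small a risk can a computationally feasible method guarantee when nothing is assumed about the covariate distribution?*

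Design-free guarantees are available if computation is ignored (Baraud & Chen, 2020). A sharp computational answer is known for halfspaces whose labels are flipped with a covariate-dependent probability of at most $\varepsilon$. There, error $\varepsilon+o(1)$ on the noisy labels is attainable in polynomial time (Diakonikolas et al., 1019, as listed below under 2019). Statistical query (SQ) procedures of polynomial complexity cannot improve on it (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022).

This paper answers the question for general models with finite-valued responses, under the continuity and separation conditions described in Sect. 2.

- In Sect. 2, we define two constants $R_{\rm stat}\le R_{\rm comp}$ by variational problems that involve no covariates. The first is the minimax risk without computational constraints. The second also accounts for mixtures of response laws that imitate a law at an infinite linear predictor.
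- In Sect. 3, we attain $R_{\rm comp}+\eta$ in polynomial time, for each fixed $\eta>0$. The fitting step uses neither the model nor the loss. It needs no monotonicity and no bound on the regression parameter.
- In Sect. 4, we show that no SQ procedure of polynomial complexity attains $R_{\rm comp}-\eta$.
- In Sect. 5, we evaluate $R_{\rm comp}$ for contaminated mean models and every BD with a continuous generating function. We also characterize the uncontaminated models that such procedures can estimate consistently.

Among related algorithms, Chen et al. (2020) and Chandrasekaran et al. (2024) bound the classification error in noisy GLMs with odd monotone links. Kalai (2004) and Kakade et al. (2011) treat monotone Lipschitz links. Diakonikolas et al. (2026) study computational barriers for linear regression with contaminated responses. To our knowledge, no earlier result identifies the optimal risk for a general model and loss.

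Section 6 discusses limitations. The conditions and all proofs are in the Appendix.

## 2 Incompletely specified models and their risks

### 2.1 Model and error measure

The covariate $\boldsymbol X$ takes values in $\mathcal X=\{\boldsymbol x\in\mathbb Z^p:\|\boldsymbol x\|_\infty\le2^b\}$, where $p,b\ge1$ are integers. After rescaling, this describes any data recorded to finite precision. The response $Y$ takes values in a set $\mathcal Y$ of $K$ elements. We identify its laws with points of the simplex $\Delta\subset\mathbb R^K$, whose vertices are $\boldsymbol e_y$.

A *model* is a family of sets $\mathcal M(t)\subseteq\Delta$, indexed by $t\in\overline{\mathbb R}=[-\infty,\infty]$. An *instance* consists of a law of $(\boldsymbol X,Y)$ and a parameter $(\beta_0,\boldsymbol\beta)\in\mathbb R^{p+1}$ such that

$$N(\boldsymbol x):=\mathrm E(\boldsymbol e_Y\mid\boldsymbol X=\boldsymbol x)\in\mathcal M(\theta(\boldsymbol x)),\qquad\theta(\boldsymbol x)=\beta_0+\boldsymbol x^T\boldsymbol\beta,\tag{1}$$

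on the support of $\boldsymbol X$. Put $\mathcal M_\infty=\mathcal M(-\infty)\cup\mathcal M(\infty)$.

Condition A1 asks that the sets $\mathcal M(t)$ be compact, convex and continuous in $t$. Condition A2 asks that every law outside $\mathcal M_\infty$ lie on a hyperplane that misses $\mathcal M_\infty$. It always holds when $K=2$.

The leading example is

$$\mathcal M(t)=(1-\varepsilon)\mathcal M_0(t)+\varepsilon\Delta.\tag{2}$$

Here $\mathcal M_0(t)$ may be a single law, or all laws with a given mean, or all laws with a given mean and variance. With probability $\varepsilon$, the response is replaced by an outlier whose law depends arbitrarily on $\boldsymbol x$.

An estimate assigns a possibly randomized action $\widehat a(\boldsymbol x)$ to each $\boldsymbol x$. Its risk is $\mathrm E\,L(\widehat a(\boldsymbol X),\theta(\boldsymbol X))$ at a fresh covariate. For a law $\nu$ on $\overline{\mathbb R}$, the Bayes risk is

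$$H(\nu)=\inf_a\int L(a,t)\,\nu(\mathrm dt).$$

Condition A3 asks that each $L(a,\cdot)$ be nonnegative and continuous, and that $H$ be continuous.

### 2.2 The risk constants

Let $\mathcal G=\{(t,N):t\in\overline{\mathbb R},\ N\in\mathcal M(t)\}$. For a law $\Gamma$ on $\mathcal G$, let $\nu_\Gamma$ be the law of $t$ and let $M_\Gamma$ be the mean of $N$. Define

$$R_{\rm stat}=\max\big\{H(\nu):\ \nu\{t:M\in\mathcal M(t)\}=1\text{ for some }M\in\Delta\big\},$$

$$R_\infty=\max\{H(\nu_\Gamma):\ M_\Gamma\in\mathcal M_\infty\},\qquad R_{\rm comp}=\max(R_{\rm stat},R_\infty).\tag{3}$$

Under A1 and A3 the maxima exist by compactness. All are at most $R_0=\max_\nu H(\nu)$, the minimax risk with no data.

In $R_{\rm stat}$, every predictor value under $\nu$ must be compatible with the same response law. In $R_\infty$, the response laws may be far apart. Only their average must be a law that is allowed at an infinite predictor.

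### 2.3 Estimation without computational constraints

**Theorem 1** (*unrestricted estimates*) *Assume Conditions A1 and A3.*

(i) *For every $\eta>0$ there is a constant $C$ such that, for $n\ge Cp$ independent observations, some estimate has risk at most $R_{\rm stat}+\eta$ on every instance.*

(ii) *For all $n,p,b$, the supremum of the risk of any estimate is at least $R_{\rm stat}$.*

The estimate in (i) searches over all halfspaces. It serves as a benchmark.

## 3 Robust estimation in polynomial time

An SQ procedure with tolerance $\tau$ (Kearns, 1998) adaptively submits functions $\phi:\mathcal X\times\mathcal Y\to[-1,1]$. For each it receives an arbitrary number within $\tau$ of $\mathrm E\phi(\boldsymbol X,Y)$. This models methods that use the data through sample averages. We call the procedure *polynomial* if the number of queries and $1/\tau$ are polynomially bounded in $p$ and $b$.

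### 3.1 Proposed procedure

Fix a positive integer $k$. Let $\Phi(\boldsymbol x)\in\mathbb Z^D$ list the monomials of degree at most $k$, so that $D\le(p+1)^k$. For an invertible $D\times D$ matrix $A$, put

$$w(\boldsymbol x)=\{1+\|A\Phi(\boldsymbol x)\|^2\}^{-1/2},\qquad\boldsymbol z=w(\boldsymbol x)A\Phi(\boldsymbol x).\tag{4}$$

The weight has the form used by Zhang et al. (2023). Here it acts on polynomial features, and $A$ is learned separately in each cell of a partition.

Write $\mathrm E_C$ and $\mathrm{cov}_C$ for moments given $\boldsymbol X\in C$, and put $M_C=\mathrm E_C\,\boldsymbol e_Y$. The constants $\Lambda,\lambda,\gamma,h,\zeta$ are specified in (9). A set is *heavy* if its estimated probability is at least $2\zeta$, and *light* otherwise.

**Algorithm 1.** Start from the partition with one cell.

1. *Weights.* In each heavy cell $C$, start from $A=\Lambda^{-1}\mathbf I$. Estimate
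$$S=\mathrm E_C(\boldsymbol z\boldsymbol z^T)+\Lambda^{-2}AA^T$$
by a symmetric matrix $\widehat S$ with entries rounded to $h\mathbb Z$. If some $\boldsymbol u\ne\boldsymbol 0$ satisfies $\boldsymbol u^T\widehat S\boldsymbol u\le2\lambda\|\boldsymbol u\|^2$, replace $A$ by $(\mathbf I+\boldsymbol u\boldsymbol u^T/\|\boldsymbol u\|^2)A$ and repeat.
2. *Tests.* In each heavy cell, estimate $\mathrm{cov}_C\{\mathrm I(z_i>r),\mathrm I(Y=y)\}$ for all $i$, $y$ and $r\in\gamma\mathbb Z\cap[-1,1)$. Call $C$ *active* if some estimate has modulus at least $2\gamma$.
3. *Stopping.* If the estimated total probability of the active cells is at most $2/k$, return the partition. For each heavy cell also return $\widehat M_C$, the estimate of $M_C$ rounded to $k^{-1}\mathbb Z^K$. Set $\widehat M_C=\boldsymbol0$ on light cells.
4. *Splitting and merging.* Otherwise split each active cell by an event $\{z_i>r\}$ that made it active. Label every heavy piece, split or not, by its estimated response law rounded to $h\mathbb Z^K\cap[0,1]^K$. Label light pieces by $\boldsymbol0$. Merge pieces with equal labels and return to step 1.

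The split-and-merge scheme comes from Mansour and McAllester (2002) and Kalai (2004). Rescaling to control leverage goes back to Blum et al. (1998); see also Diakonikolas et al. (2021). Using one calibrated fit for many losses is the idea of Gopalan et al. (2022).

### 3.2 Accuracy of the fit

**Theorem 2** (*structure of the fit*) *Assume Conditions A1 and A2. For fixed $k$ and $K$, Algorithm 1 is a polynomial SQ procedure, and it runs in time polynomial in $p$ and $b$.*

*For each $\delta>0$ there is $k_0$, depending only on $\delta$ and the model, such that the following holds for $k\ge k_0$ on every instance. Apart from cells of total probability at most $4/k$, each returned cell satisfies $\|\widehat M_C-M_C\|\le\delta$ and*

$$\mathrm E_C\,\mathrm{dist}^2\{M_C,\mathcal M(\theta(\boldsymbol X))\}\le\delta\qquad\text{or}\qquad\mathrm{dist}(M_C,\mathcal M_\infty)\le\delta.\tag{5}$$

Thus the law of a cell is nearly compatible with the true predictor at most of its points, unless it resembles a law at infinity. These two alternatives correspond to the two constants in (3).

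**Theorem 3** (*attainability*) *Assume Conditions A1–A3, and fix $\eta>0$. There are an integer $k$ and a finite table $\alpha$ of randomized actions, both independent of $p$ and $b$, such that the estimate $\widehat a(\boldsymbol x)=\alpha(\widehat M_C)$, $\boldsymbol x\in C$, has risk at most $R_{\rm comp}+\eta$ on every instance. The same risk is attainable from independent observations, with sample size and running time polynomial in $p$ and $b$.*

The degree of the polynomial depends on $\eta$, the model and the loss.

## 4 Limits of statistical query procedures

**Theorem 4** (*matching lower bound*) *Assume Conditions A1 and A3, and fix $\eta>0$. There is $c>0$ such that the following holds for all large $p$ and all $b\ge(\log p)^3$. Suppose that the number of queries and the inverse tolerance of an SQ procedure are at most*

$$\exp\{c(\log p/\log\log p)^2\}.$$

*Then its risk is at least $R_{\rm comp}-\eta$ for some instance and some admissible answers.*

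Computation between queries is not restricted. By Theorems 3 and 4, under A1–A3, **$R_{\rm comp}$ is exactly the infimum of the risks that polynomial SQ procedures can guarantee.**

Model (1) permits points of arbitrarily high leverage, provided their responses follow the model. The next result shows that this proviso is needed.

**Theorem 5** (*outliers in the covariate space*) *Assume Conditions A1 and A3, and fix $\varepsilon\in(0,1)$. Suppose that queries refer to $(1-\varepsilon)\mathrm P+\varepsilon\mathrm P'$, where $\mathrm P$ is the law of an instance and $\mathrm P'$ is any law on $\mathcal X\times\mathcal Y$. Evaluate the risk under $\mathrm P$. Then Theorem 4 holds with $R_0$ in place of $R_{\rm comp}$. This remains true if $|\theta(\boldsymbol X)|$ is bounded under $\mathrm P$ by a sufficiently large constant independent of $p$.*

Theorem 5 parallels the hardness of agnostic halfspace learning (Daniely, 2016). From that paper and Diakonikolas and Kane (2022) we take the idea of decoding a periodic signal by a low-degree polynomial on its typical range. Removing a tiny shift outside that range follows Nasser and Tiegel (2022). The modular construction of Lemma 6 lets us prescribe the predictor values and their probabilities, which is what yields (3).

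## 5 Bregman divergence and classification

### 5.1 Contaminated responses

Let $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. Let the mean function $m:\overline{\mathbb R}\to[0,1]$ be continuous, with $m(-\infty)=0$ and $m(\infty)=1$. Let $q$ be continuous and concave on $[0,1]$, with a supergradient $q'$ on $(0,1)$. We score a prediction $a\in(0,1)$ by

$$L(a,t)=Q_q(m(t),a),\qquad Q_q(\mu,a)=-q(\mu)+q(a)+(\mu-a)q'(a).$$

This is the excess expected BD on an uncontaminated response. Adding an affine function to $q$ leaves $Q_q$ unchanged, so we normalize $q(0)=q(1)=0$.

**Theorem 6** (*exact risk under BD*) *Consider (2) with $0\le\varepsilon<1/2$. Suppose that $\mathcal M_0$ satisfies A1 and that every law in $\mathcal M_0(t)$ has mean $m(t)$. Put $\varepsilon_*=\varepsilon/(1-\varepsilon)$. Then A1–A3 hold, $R_0=\max q$, and*

$$R_{\rm comp}=\max\{q(\mu):\ \min(\mu,1-\mu)\le\varepsilon_*\}.\tag{6}$$

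*Moreover, $R_{\rm stat}<R_0$ unless $q\equiv0$. For binary responses, $R_{\rm stat}$ takes the values in Table 1.*

**Table 1** Binary responses with $\varepsilon\le1/3$. The symbol $\sim$ refers to $\varepsilon\to0$.

| Loss | $q(\mu)$ | $R_{\rm stat}$ | $R_{\rm comp}=q(\varepsilon_*)$ |
|---|---|---|---|
| Misclassification | $\min(\mu,1-\mu)$ | $\varepsilon_*/2$ | $\varepsilon_*$ |
| Exponential | $2\sqrt{\mu(1-\mu)}$ | $\sim\sqrt\varepsilon/2$ | $\sim2\sqrt\varepsilon$ |
| Deviance | $-2\mu\log\mu-2(1-\mu)\log(1-\mu)$ | $\sim2\varepsilon/e$ | $\sim2\varepsilon\log(1/\varepsilon)$ |
| Quadratic | $\mu(1-\mu)$ | $\varepsilon_*^2/4$ | $\varepsilon_*(1-\varepsilon_*)$ |

We make three comments.

(a) Say that a class of procedures *breaks down* when it cannot guarantee a risk below $R_0$. For the losses in Table 1, polynomial SQ procedures break down exactly when $\varepsilon\ge1/3$. Unrestricted estimates do not break down at any $\varepsilon<1/2$.

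(b) The price of computation depends on the divergence that scores the fit. It is a factor of 2 for classification, and of order $1/\varepsilon$ for the quadratic loss.

(c) Formula (6) does not involve $\mathcal M_0$. In the worst case, polynomial SQ procedures gain nothing from knowing the variance function, or even the whole likelihood.

### 5.2 Uncontaminated responses

**Theorem 7** (*characterization of tractable models*) *Let $\mathcal M(t)=\{P_t\}$, with $P_t$ continuous on $\overline{\mathbb R}$, and let $L(a,t)=\|a-P_t\|^2$ for $a\in\Delta$. Then $R_{\rm stat}=0$. Every positive risk level can be guaranteed by a polynomial SQ procedure if and only if $P_{-\infty}$ and $P_\infty$ are extreme points of the convex hull of $\{P_t:t\in\overline{\mathbb R}\}$.*

For a binary response, each limit of the success probability must be its minimum or its maximum. A curve running from 0 to 1 is tractable however it oscillates in between. A curve that rises from 0 to 0.9 and then settles at 0.8 is not.

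## 6 Discussion

Under Conditions A1–A3, the computational price of an arbitrary design is governed by the laws that the model allows at an infinite linear predictor. A small fraction of high-leverage points can conceal the regression structure of all the others, provided their own responses look like the average.

The results have several limitations.

(a) The lower bounds concern SQ procedures. Cryptographic hardness is known for halfspaces (Diakonikolas et al., 2022), but we have not proved it for (3).

(b) The exponent of the running time depends on the accuracy and is obtained by compactness. Algorithm 1 establishes attainability and is not intended for practical use.

(c) The sample size exceeds $p$, and sparsity is not exploited.

(d) Infinite response sets are not covered. If $K\ge3$ and A2 fails, we prove only that $R_{\rm comp}$ is a lower bound.

## Appendix: Conditions and proofs

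**Notations.** The norms $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean and Frobenius. Points of $\Delta$ are at distance at most $\sqrt2$. Laws on compact spaces carry the weak topology. The loss of a randomized action is its average loss.

**Condition A.**

A1. Each $\mathcal M(t)$ is nonempty, compact and convex, and $t\mapsto\mathcal M(t)$ is continuous on $\overline{\mathbb R}$ in the Hausdorff distance.

A2. For each $M\in\Delta\setminus\mathcal M_\infty$ there is $\boldsymbol v\in\mathbb R^K$ with $\boldsymbol v^T(N-M)\ne0$ for all $N\in\mathcal M_\infty$.

A3. Each $L(a,\cdot)$ is a continuous map from $\overline{\mathbb R}$ to $[0,\infty)$, and $H$ is continuous.

Two elementary facts are used repeatedly. For a partition $\Pi$, put $V(\Pi)=\mathrm E\|\boldsymbol e_Y-\mathrm E(\boldsymbol e_Y\mid\Pi)\|^2\in[0,1]$. Splitting a cell $C$ by an event $E$ of conditional probability $\pi\in(0,1)$ lowers $V$ by

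$$\frac{\mathrm P(C)\|\mathrm{cov}_C(\mathrm I_E,\boldsymbol e_Y)\|^2}{\pi(1-\pi)}\ \ge\ 4\,\mathrm P(C)\|\mathrm{cov}_C(\mathrm I_E,\boldsymbol e_Y)\|^2.\tag{7}$$

Next, let $\nu$ put masses $\pi_j>0$ on finitely many points $t_j$, and let $B=(1+R_0)/\min_j\pi_j$. For every action $a$,

$$\sum_j\pi_j\min\{L(a,t_j),B\}\ge H(\nu),\tag{8}$$

because any term that is truncated exceeds $R_0$ by itself.

### Proof of Theorem 1

Define the continuous functionals

$$d_0(\Gamma)=\int\mathrm{dist}^2\{M_\Gamma,\mathcal M(t)\}\,\nu_\Gamma(\mathrm dt),\qquad d_1(\Gamma)=\min\{d_0(\Gamma),\mathrm{dist}(M_\Gamma,\mathcal M_\infty)\}.$$

**Lemma 1** *Assume A1 and A3, and let $(d_*,R)$ be $(d_0,R_{\rm stat})$ or $(d_1,R_{\rm comp})$. For each $\eta>0$ there are $\delta>0$ and a map $\alpha$, from $\mathbb R^K$ to a finite set of finitely supported randomized actions, such that*

$$\int L(\alpha(\widehat M),t)\,\nu_\Gamma(\mathrm dt)<R+\eta\quad\text{whenever }d_*(\Gamma)\le\delta\text{ and }\|\widehat M-M_\Gamma\|\le\delta.$$

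*Proof* For $M\in\Delta$, let $\mathcal K(M)=\{\Gamma:M_\Gamma=M,\ d_*(\Gamma)=0\}$. This set is compact. It is convex because, for fixed $M$, the second constraint is either vacuous or linear in $\Gamma$. By definition, $H(\nu_\Gamma)\le R$ on $\mathcal K(M)$.

The minimax theorem (Fan, 1953) permits the exchange of maximum and infimum for a bi-affine function that is continuous in a maximizing variable ranging over a compact convex set. Hence some finitely supported randomized action $\alpha_M$ has risk less than $R+\eta$ throughout $\mathcal K(M)$. Its probabilities may be taken dyadic. If $\mathcal K(M)$ is empty, choose any action.

There is $\delta_M>0$ such that the same bound holds whenever $d_*(\Gamma)\le\delta_M$ and $\|M_\Gamma-M\|\le3\delta_M$. Otherwise a limit point of violating laws would lie in $\mathcal K(M)$ and have risk at least $R+\eta$.

Cover $\Delta$ by finitely many open balls with centres $M_i$ and radii $\delta_{M_i}$, and let $\delta$ be the smallest radius. Put $\alpha(\widehat M)=\alpha_{M_i}$ for the first $i$ with $\|\widehat M-M_i\|\le2\delta_{M_i}$, or for $i=1$ if there is none. If $\|\widehat M-M_\Gamma\|\le\delta$, such an $i$ exists and $\|M_\Gamma-M_i\|\le3\delta_{M_i}$. □

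*Part (i).* Fix $\xi>0$. Starting from one cell, repeatedly refine the whole partition by a halfspace, for as long as this can lower the empirical $V$ by more than $\xi$. There are at most $1/\xi$ refinements.

Intersections of at most $1/\xi+1$ halfspaces have VC dimension $O_\xi(p)$. For $n\ge Cp$ with $C$ large, their empirical joint probabilities with $\{Y=y\}$ are therefore uniformly as accurate as we wish, with probability as close to one as we wish. Since $V$ is a uniformly continuous function of these probabilities, we may assume that it is estimated within $\xi$.

Then no halfspace lowers the true $V$ of the final partition by more than $3\xi$. By (7) and the Cauchy–Schwarz inequality, every interval $I$ satisfies

$$\sum_C\mathrm P(C)\,\|\mathrm{cov}_C\{\mathrm I(\theta\in I),\boldsymbol e_Y\}\|\le2\sqrt\xi.$$

Divide $\overline{\mathbb R}$ into $r$ intervals, on each of which $\mathcal M(t)$ varies by at most $\xi'$. By convexity, $\mathrm E_C(\boldsymbol e_Y\mid\theta\in I)$ is within $\xi'$ of $\mathcal M(t)$ for every $t$ in such an interval $I$. Consequently

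$$\sum_C\mathrm P(C)\,\mathrm E_C\,\mathrm{dist}\{M_C,\mathcal M(\theta)\}\le\xi'+2r\sqrt\xi.$$

This is arbitrarily small if we choose first $\xi'$ and then $\xi$.

Let $\Gamma_C$ be the law of $(\theta(\boldsymbol X),N(\boldsymbol X))$ given $C$, so that $M_{\Gamma_C}=M_C$. By Markov's inequality, $d_0(\Gamma_C)\le\delta$ outside cells of arbitrarily small total probability. The same is true of $\|\widehat M_C-M_C\|\le\delta$, where $\widehat M_C$ is the empirical law, because the number of cells is bounded. Apply Lemma 1 with $\eta/2$. Its rule has bounded loss, so the exceptional cells and samples can be made to contribute at most $\eta/2$.

*Part (ii).* Choose $M$ and a law with finitely many atoms $t_j$, all satisfying $M\in\mathcal M(t_j)$, whose Bayes risk is close to $R_{\rm stat}$. Replace infinite atoms by $\pm t^*$. In the $j$th instance let $\boldsymbol X=\boldsymbol0$ and $\beta_0=t_j$, and give $Y$ the law in $\mathcal M(t_j)$ nearest to $M$.

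As $t^*\to\infty$, all the sample laws tend in total variation to $M^{\otimes n}$. Now (8) and the continuity of $H$ give the bound. □

### Proof of Theorem 2

The constants of Algorithm 1 are

$$\begin{gathered}\Lambda=(3kKD2^{bk})^{KD+1},\quad n_1=\lceil2D\log_2\Lambda\rceil+1,\quad\lambda=\frac1{18kn_1},\quad\gamma=\frac\lambda{8kKD},\\ h=\frac\gamma{4kK},\quad n_2=(1+1/h)^K,\quad\zeta=\frac{\gamma^2}{6kn_2},\quad\tau=\zeta h.\end{gathered}\tag{9}$$

For fixed $k$ and $K$, the quantities $\log\Lambda$, $n_1$, $n_2$ and $1/\tau$ are polynomially bounded in $p$ and $b$.

Light sets have probability at most $3\zeta$. On a heavy set, we estimate the conditional mean of a $[-1,1]$-valued function by the ratio of two answers. The error is at most $\tau/\zeta=h$. Hence $\widehat S$ is within $2hD\le\lambda$ of $S$ in operator norm. With estimated probabilities clipped to $[0,1]$, the covariances in step 2 have error at most $3h\le\gamma$.

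Fix $\delta\in(0,1)$. It suffices to prove the theorem with $4\delta$ in place of $\delta$. The central step is a polynomial test whose drift dominates its own size, even at points of extreme leverage.

**Lemma 2** *There are $\kappa>0$ and an integer $l_0$ with the following property. If $M\in\Delta$ and $\mathrm{dist}(M,\mathcal M_\infty)\ge\delta$, then some polynomial map $g:\mathbb R\to\mathbb R^K$ of degree at most $l_0$ satisfies*

$$g(t)^T(N-M)\ge\mathrm{dist}^2\{M,\mathcal M(t)\}-\delta+\kappa\|g(t)\|_1\tag{10}$$

*for all $t\in\mathbb R$ and $N\in\mathcal M(t)$.*

*Proof* Fix such an $M$, and let $M+f(t)$ be its projection onto $\mathcal M(t)$. By A1, $f$ is continuous and $f(t)^T(N-M)\ge\|f(t)\|^2$ for $N\in\mathcal M(t)$.

Take $\boldsymbol v$ from A2. By convexity, $\boldsymbol v^T(N-M)$ has constant sign on each of $\mathcal M(\pm\infty)$. We may assume that it is positive on $\mathcal M(\infty)$. By compactness and A1, there are $j\in\{0,1\}$ and $c,t_0>0$ such that

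$$\mathrm{sign}(t)^j\,\boldsymbol v^T(N-M)\ge c\qquad\text{for }|t|\ge t_0,\ N\in\mathcal M(t).$$

Choose a polynomial map $g_0$ with $\|g_0-f\|\le\delta/16$ on $[-4t_0,4t_0]$. For a large integer $l\equiv j\pmod2$, put

$$g(t)=g_0(t)+\{t/(2t_0)\}^l\,\boldsymbol v.$$

The added term contributes at least $-\sqrt2\,\|\boldsymbol v\|2^{-l}\ge-\delta/8$ to $g(t)^T(N-M)$ when $|t|\le t_0$. Its contribution is positive otherwise. Thus

$$g(t)^T(N-M)\ge\|f(t)\|^2-\delta/4\qquad(|t|\le4t_0).$$

On $|t|\ge4t_0$, the ratio $\|g_0(t)\|/|t/(2t_0)|^l$ tends to zero uniformly as $l\to\infty$. So for large $l$,

$$g(t)^T(N-M)\ge\frac c2\Big|\frac t{2t_0}\Big|^l\ge\|f(t)\|^2+\frac c4\Big|\frac t{2t_0}\Big|^l\qquad(|t|\ge4t_0).$$

Fix this $l$. The norm $\|g(t)\|_1$ is bounded on the first range and is $O(|t|^l)$ on the second. Hence, for some $\kappa_M>0$ and all $t$,

$$g(t)^T(N-M)\ge\|f(t)\|^2-\delta/2+2\kappa_M\|g(t)\|_1.$$

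The same $g$ then satisfies (10), with $\kappa=\kappa_M$, at every point of $\Delta$ within $\min(\kappa_M,\delta/6)$ of $M$. Finitely many such neighbourhoods cover the compact set of admissible $M$. □

From now on let $k\ge\max(l_0,3/\kappa,K/\delta)$. The next lemma removes all dependence on the size of the regression parameter.

**Lemma 3** *For $M$ as in Lemma 2, put $\varrho(\boldsymbol x)=\mathrm{dist}^2\{M,\mathcal M(\theta(\boldsymbol x))\}$. There is a $K\times D$ matrix $G$ with $\|G\|_F\le\Lambda$ such that, on the support of $\boldsymbol X$,*

$$\{G\Phi(\boldsymbol x)\}^T\{N(\boldsymbol x)-M\}\ge\varrho(\boldsymbol x)-2\delta+k^{-1}\|G\Phi(\boldsymbol x)\|_1.\tag{11}$$

*Proof* Choose $\boldsymbol u(\boldsymbol x)\in k^{-1}\mathbb Z^K\cap[-1,1]^K$ within $1/k$ of $N(\boldsymbol x)-M$ in each coordinate. Choose $r(\boldsymbol x)\in k^{-1}\mathbb Z$ between $\varrho(\boldsymbol x)-2\delta$ and $\varrho(\boldsymbol x)-\delta$. Consider the finite system of linear inequalities in $G$,

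$$\{G\Phi(\boldsymbol x)\}^T\{k\boldsymbol u(\boldsymbol x)-2\boldsymbol\sigma\}\ge kr(\boldsymbol x),\qquad\boldsymbol\sigma\in\{-1,1\}^K,\quad\boldsymbol x\text{ in the support}.$$

It says that $(G\Phi)^T\boldsymbol u\ge r+(2/k)\|G\Phi\|_1$, so every solution satisfies (11). It is feasible by (10), because $\kappa\ge3/k$ and $g(\theta(\boldsymbol x))$ is linear in $\Phi(\boldsymbol x)$.

The system has $KD$ unknowns and integer data of modulus at most $3k2^{bk}$. Apply Cramer's rule on a minimal face of the solution set. This gives a solution whose nonzero entries are ratios of integer subdeterminants. Each has modulus at most $(3kKD2^{bk})^{KD}$, so $\|G\|_F\le\Lambda$. □

**Lemma 4** *In each heavy cell, step 1 stops after fewer than $n_1$ updates, with $S\succeq\lambda\mathbf I$ and $\mathrm E_C(1-w)\le1/(2k)$.*

*Proof* Let $\Psi(A)=\mathrm E_C\log(1+\|A\Phi\|^2)+\Lambda^{-2}\|A\|_F^2$. Initially $\Psi\le1/(2k)$.

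An update along a unit vector $\boldsymbol u$ adds $3(\boldsymbol u^TA\Phi)^2$ to $\|A\Phi\|^2$, and adds $3\boldsymbol u^TAA^T\boldsymbol u$ to $\|A\|_F^2$. It therefore raises $\Psi$ by at most $3\boldsymbol u^TS\boldsymbol u\le9\lambda$.

After $j\le n_1$ updates we have $\Psi\le1/k$. Hence $\|A\|_F\le\Lambda$ and $\det A\le\Lambda^D$. But each update doubles the determinant, so $\det A=2^j\Lambda^{-D}$. This forces $j<n_1$.

At termination $\widehat S\succ2\lambda\mathbf I$, which gives $S\succeq\lambda\mathbf I$. Finally, $\mathrm E_C(1-w)\le-\mathrm E_C\log w\le\Psi/2$. □

**Lemma 5** *A heavy cell is active if $\mathrm{dist}(M_C,\mathcal M_\infty)\ge\delta$ and $\mathrm E_C\,\mathrm{dist}^2\{M_C,\mathcal M(\theta)\}\ge4\delta$.*

*Proof* Take $G$ from Lemma 3 with $M=M_C$. Put $F=GA^{-1}$, so that $F\boldsymbol z=wG\Phi$. Since $\varrho\le2$, Lemma 4 gives $\mathrm E_C(w\varrho)\ge4\delta-1/k\ge3\delta$. Multiplying (11) by $w$ and taking expectations yields

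$$\mathrm E_C\{(F\boldsymbol z)^T(\boldsymbol e_Y-M_C)\}\ge k^{-1}(1+\mathrm E_C\|F\boldsymbol z\|).\tag{12}$$

In particular $F\ne0$. Because $\|\boldsymbol z\|\le1$,

$$\lambda\|F\|_F^2\le\mathrm{tr}(FSF^T)=\mathrm E_C\|F\boldsymbol z\|^2+\Lambda^{-2}\|G\|_F^2\le\|F\|_F\,\mathrm E_C\|F\boldsymbol z\|+1.$$

Treating the cases $\|F\|_F\ge1$ and $\|F\|_F<1$ separately, we obtain $\lambda\|F\|_F\le1+\mathrm E_C\|F\boldsymbol z\|$. With (12) and the Cauchy–Schwarz inequality, this gives $\|\mathrm{cov}_C(\boldsymbol z,\boldsymbol e_Y)\|_F\ge\lambda/k$. So $|\mathrm{cov}_C\{z_i,\mathrm I(Y=y)\}|\ge8\gamma$ for some $i$ and $y$.

The variable $z_i$ is within $\gamma$ of $-1+\gamma\sum_r\mathrm I(z_i>r)$, where the sum runs over the $2/\gamma$ thresholds. One threshold therefore has covariance at least $7\gamma/2$ in modulus, and its estimate exceeds $2\gamma$ in modulus. □

We now complete the proof. Every partition formed by merging has at most $n_2$ cells. In a round that does not stop, the active cells have probability at least $1/k$. Each is split by an event whose true covariance has modulus at least $\gamma$. By (7), splitting lowers $V$ by at least $4\gamma^2/k$.

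Merging raises $V$ by at most the mean squared distance between the labels and the true laws of the pieces. This is at most $4Kh^2+6n_2\zeta\le2\gamma^2/k$. Hence at most $k/(2\gamma^2)$ rounds fail to stop.

At termination the active cells have probability at most $3/k$, and the light cells at most $3n_2\zeta\le1/k$. Every other cell satisfies (5), with $4\delta$, by Lemma 5. It also satisfies $\|\widehat M_C-M_C\|\le\sqrt K/k\le\delta$.

It remains to check the running time. The entries of $\widehat S$ are bounded multiples of $h$, so symmetric Gaussian elimination finds a rational $\boldsymbol u$ of polynomial bit length when one exists. Each $A$ is a product of at most $n_1$ matrices of polynomial bit length. Both $\boldsymbol z\boldsymbol z^T$ and $\mathrm I(z_i>r)$ can be evaluated in rational arithmetic. The cell of a point is found by following it through the rounds. □

### Proof of Theorem 3

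Apply Lemma 1 with $(d_1,R_{\rm comp})$ and $\eta/3$. Let $L_{\max}$ bound the loss of its rule. Take $k\ge k_0(\delta)$ with $4L_{\max}/k\le\eta/3$.

By Theorem 2, each non-exceptional cell has $d_1(\Gamma_C)\le\delta$ and $\|\widehat M_C-M_C\|\le\delta$. The risk is therefore at most $R_{\rm comp}+2\eta/3$. The rule is needed at only $(k+1)^K$ arguments.

Given a sample, answer each query by an average over a fresh batch. By Hoeffding's inequality, batches of polynomial size make all answers admissible, except on an event of probability at most $\eta/(3L_{\max}+3)$. If the algorithm exceeds its time bound, stop it and use any action in the table. The exceptional event adds at most $\eta/3$ to the risk. □

### Proof of Theorem 4

The bound $R_{\rm stat}-\eta$ follows from the instances in Theorem 1(ii): for large $t^*$, all queries may be answered as if $Y$ had law $M$. For $R_\infty$ we need an encoding that a low-degree polynomial can read but a query cannot.

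Fix a probability vector $\pi$ on $\{1,\dots,r\}$ and $\rho\in(0,1/4)$. For a large integer $d$, put $W=2^d+1$ and $\ell=\lceil\sqrt{d/\rho}\,\rceil$. Let $\boldsymbol s\in\{-2^{d-1},\dots,2^{d-1}\}^d$. Draw independently

- $\boldsymbol U$ uniformly from $\{-1,0,1\}^d$;
- $J$ from $\pi$;
- $\chi$ from the Bernoulli law with mean $\rho$;
- $J'$ uniformly from $\{r+1,\dots,W\}$.

Define $Z\in\{0,\dots,W-1\}$ by

$$Z\equiv\boldsymbol s^T\boldsymbol U+(1-\chi)\,J\,\mathrm I(|\boldsymbol s^T\boldsymbol U|\le\ell W)+\chi J'\pmod W.\tag{13}$$

Call the draw *readable* if $\chi=0$ and $|\boldsymbol s^T\boldsymbol U|\le\ell W$. Let $\mathrm P_{\boldsymbol s}$ be the law of $(\boldsymbol U,Z,J)$. Let $\mathrm P_\circ$ be the law under which these three variables are independent, with $\boldsymbol U$ and $J$ as above and $Z$ uniform.

**Lemma 6**

(i) *For every $\boldsymbol s$, a draw is unreadable with probability at most $2\rho$. Readability is determined by $(\boldsymbol U,Z)$. On readable draws $J$ is a function of $(\boldsymbol U,Z)$. On the others, its conditional law given $(\boldsymbol U,Z)$ is $\pi$.*

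(ii) *For every $\boldsymbol s$ and all real $t_1,\dots,t_r,t^*$, some polynomial in $(\boldsymbol U,Z)$ of degree at most $2r(2\ell+5)$ equals $t_J$ on readable draws and is at least $t^*$ on the others. The same holds with "at most $-t^*$".*

(iii) *If $\boldsymbol s$ is uniform and $|\phi|\le1$, then $\mathrm E(\mathrm P_{\boldsymbol s}\phi-\mathrm P_\circ\phi)^2\le8\omega_d$, where $\omega_d=2r/W+2(8/9)^d$.*

*Proof* (i) The variable $\boldsymbol s^T\boldsymbol U$ has mean zero and variance at most $dW^2$, so Chebyshev's inequality gives the probability bound. Put $v=Z-\boldsymbol s^T\boldsymbol U$. Its residue modulo $W$ lies in $\{1,\dots,r\}$ exactly on readable draws, and then it equals $J$. Neither readability nor the value of $(\boldsymbol U,Z)$ on an unreadable draw involves $J$.

(ii) The integer $v$ belongs to $\mathcal Z=\{j+iW:1\le j\le r,\ |i|\le\ell+2\}$ exactly on readable draws. Let $f$ be the interpolating polynomial with $f(j+iW)=t_j$ on $\mathcal Z$. Since $v$ takes finitely many values, the polynomial

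$$f(v)\pm c'\prod_{z\in\mathcal Z}(v-z)^2$$

has the required properties for large $c'$.

(iii) Make two draws with the same $\boldsymbol s$. Condition on all their auxiliary variables, including the vectors $\boldsymbol U$ and $\widetilde{\boldsymbol U}$. Except with probability $2(8/9)^d$, there are coordinates $i,i'$ with $(U_i,\widetilde U_i)=(1,0)$ and $(U_{i'},\widetilde U_{i'})=(0,1)$. Condition also on the other coordinates of $\boldsymbol s$. Then $Z$ depends only on $s_i$, and $\widetilde Z$ only on $s_{i'}$, so they are independent.

If $\chi=1$, then $Z$ is uniform. Otherwise $Z\equiv s_i+\text{constant}+J\,\mathrm I(s_i\in I)$ for an interval $I$ of integers. Shifting an interval by $J\le r$ changes its indicator at no more than $2r$ points. So $Z$ is within $r/W$ of uniform in total variation, and likewise $\widetilde Z$.

The joint law of the two draws is therefore within $\omega_d$ of $\mathrm P_\circ\otimes\mathrm P_\circ$. Apply this to the product of the two values of $\phi-\mathrm P_\circ\phi$. That product is bounded by 4 and has mean zero under $\mathrm P_\circ\otimes\mathrm P_\circ$. □

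*The instances.* Let $\Gamma$ attain $R_\infty$. Suppose that $M=M_\Gamma\in\mathcal M(\infty)$; the other case uses the opposite sign in Lemma 6(ii).

Divide $\overline{\mathbb R}$ into finitely many small intervals. Given that $t$ lies in one of them, the mean of $N$ is a finite convex combination of points of the sets $\mathcal M(t)$, with $t$ in the closure of that interval, by Carathéodory's theorem. We thus obtain points $(t_j,N_j)\in\mathcal G$ and weights $\pi_j>0$, $j\le r$, with

$$\sum_j\pi_jN_j=M\quad\text{exactly}.$$

By A3, we can arrange that the law of $t_J$ has Bayes risk greater than $R_\infty-\eta/2$. This remains true when infinite $t_j$ are replaced by $\pm t^*$, for all large $t^*$. Make that replacement, take $B$ as in (8), and choose $\rho$ with $2B\rho\le\eta/4$.

Let $\boldsymbol X$ list the nonconstant monomials in $(\boldsymbol U,Z)$ of degree at most $2r(2\ell+5)=O(\sqrt d)$. There are $\exp\{O(\sqrt d\log d)\}$ of them, each with $O(d^{3/2})$ bits. Take $d=\lfloor c_1(\log p/\log\log p)^2\rfloor$ with $c_1>0$ small. After padding with zeros, $\boldsymbol X\in\mathcal X$ for large $p$. The polynomial of Lemma 6(ii) is an affine function $\theta_{\boldsymbol s}(\boldsymbol X)$.

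First generate an ideal response from $N_J$. By Lemma 6(i), its law given $\boldsymbol X$ is $N_J$ on readable draws and $M$ on the others. For the actual instance, replace this conditional law by the nearest point of $\mathcal M(\theta_{\boldsymbol s}(\boldsymbol X))$. Put $\tau=e^{-d/50}$. By A1, we may take $t^*$ so large that this replacement changes the mean of every query by at most $\tau/2$.

*The answers.* Consider a procedure with at most $e^{d/50}$ queries and tolerance at least $\tau$. Regard each query as a function of $(\boldsymbol U,Z,J)$ by averaging over the ideal response. Answer with its mean under $\mathrm P_\circ$ whenever that is admissible, and with its true mean otherwise.

Fix the random choices of the procedure, and run it with the $\mathrm P_\circ$ answers throughout. The resulting queries and output $\widehat a$ do not depend on $\boldsymbol s$. Add to the queries the function

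$$\phi_*=B^{-1}\min\{L(\widehat a(\boldsymbol X),t_J),B\},$$

averaged over the randomization of the action. By Lemma 6(iii), all these functions satisfy $|\mathrm P_{\boldsymbol s}\phi-\mathrm P_\circ\phi|\le\tau/2$, except for a fraction of the vectors $\boldsymbol s$ that is at most

$$32\,(e^{d/50}+1)\,\omega_d/\tau^2=o(1).$$

For the remaining $\boldsymbol s$, the procedure does output $\widehat a$.

Under $\mathrm P_\circ$, the index $J$ is independent of $\boldsymbol X$. So (8) gives $B\,\mathrm P_\circ\phi_*\ge R_\infty-\eta/2$. Since $\theta_{\boldsymbol s}(\boldsymbol X)=t_J$ on readable draws, the risk of $\widehat a$ is at least

$$B(\mathrm P_{\boldsymbol s}\phi_*-2\rho)\ge R_\infty-3\eta/4-B\tau/2.\tag{14}$$

Average over $\boldsymbol s$ and the random choices of the procedure. For large $p$, some $\boldsymbol s$ gives risk at least $R_\infty-\eta$. □

### Proof of Theorem 5

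Choose finite $t_1,\dots,t_r$ and weights $\pi_j>0$ with Bayes risk above $R_0-\eta/2$, and any $N_j\in\mathcal M(t_j)$. Use the ideal response in the preceding construction, with $2\rho\le\varepsilon$ as well.

The law $\mathrm P$ of $(\boldsymbol X,Y)$ given a readable draw is an instance, and $\theta_{\boldsymbol s}(\boldsymbol X)\in\{t_1,\dots,t_r\}$ under it. The unconditional law dominates $(1-\varepsilon)\mathrm P$, so it has the form $(1-\varepsilon)\mathrm P+\varepsilon\mathrm P'$. The bound (14) counts only the loss on readable draws. It therefore also bounds the risk under $\mathrm P$ from below. □

### Proof of Theorem 6

Condition A1 is inherited from $\mathcal M_0$. Writing $N_y$ for the mass of $N$ at $y$, we have

$$\mathcal M(-\infty)=\{N:N_0\ge1-\varepsilon\},\qquad\mathcal M(\infty)=\{N:N_1\ge1-\varepsilon\}.$$

If $M\notin\mathcal M_\infty$, the interval $[M_0,1-M_1]$ meets $(\varepsilon,1-\varepsilon)$. So for some $u\in[0,1]$, the affine function $N\mapsto u(1-N_1)+(1-u)N_0$ takes a value in $(\varepsilon,1-\varepsilon)$ at $M$. This function is at most $\varepsilon$ on $\mathcal M(\infty)$ and at least $1-\varepsilon$ on $\mathcal M(-\infty)$. This proves A2.

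With $\mu=\int m\,\mathrm d\nu$, minimizing over tangent lines gives

$$H(\nu)=q(\mu)-\int q(m(t))\,\nu(\mathrm dt)\le q(\mu),\tag{15}$$

with equality when $\nu$ is carried by $\{\pm\infty\}$. Hence A3 holds and $R_0=\max q$.

Every law in $\mathcal M(t)$ has its mean between $(1-\varepsilon)m(t)$ and $(1-\varepsilon)m(t)+\varepsilon$. Thus $M_\Gamma\in\mathcal M(-\infty)$ forces $\mu\le\varepsilon_*$. Conversely, for $\mu\le\varepsilon_*$, put mass $\mu$ at $(\infty,(1-\varepsilon)\boldsymbol e_1+\varepsilon\boldsymbol e_0)$ and the rest at $(-\infty,\boldsymbol e_0)$. Then $M_\Gamma\in\mathcal M(-\infty)$ and $H(\nu_\Gamma)=q(\mu)$. The case of $\mathcal M(\infty)$ is symmetric. So $R_\infty$ equals the right side of (6).

For a law $\nu$ in the definition of $R_{\rm stat}$, the values $m(t)$ lie in an interval of length $\varepsilon_*$. If $\varepsilon=0$, then $H(\nu)=0$. If $\min(\mu,1-\mu)\le\varepsilon_*$, then $H(\nu)\le R_\infty$ by (15). In the remaining case, concavity gives, for $m(t)\le\mu$,

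$$q(\mu)-q(m(t))\le\{\mu-m(t)\}\frac{q(\mu)}\mu\le\{\mu-m(t)\}\frac{q(\varepsilon_*)}{\varepsilon_*}\le q(\varepsilon_*).$$

For $m(t)\ge\mu$ the corresponding bound is $q(1-\varepsilon_*)$. Hence $R_{\rm stat}\le R_\infty$, which proves (6).

If $q\not\equiv0$, then $q>0$ on $(0,1)$. So $H(\nu)=\max q$ requires $m(t)$ to take both values 0 and 1 under $\nu$. This is impossible when $\varepsilon_*<1$, and therefore $R_{\rm stat}<R_0$.

For binary responses, every subinterval of $[0,1]$ of length $\varepsilon_*$ arises. By concavity, the best $\nu$ uses its endpoints. Thus

$$R_{\rm stat}=\max_{0\le a\le1-\varepsilon_*,\ 0\le u\le1}\{q(a+u\varepsilon_*)-(1-u)q(a)-uq(a+\varepsilon_*)\}.$$

This equals $\varepsilon_*^2/4$ for the quadratic loss and $\varepsilon_*/2$ for misclassification. For the other two losses $-q''$ is convex, so the expression is convex in $a$, and by symmetry we may take $a=0$. As $\varepsilon\to0$, uniformly in $u$, it is $-2\varepsilon u\log u+o(\varepsilon)$ for the deviance and $2\sqrt\varepsilon(\sqrt u-u)+o(\sqrt\varepsilon)$ for the exponential loss. Maximizing over $u$ gives Table 1. □

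### Proof of Theorem 7

Condition A1 is assumed, and A2 holds because $\mathcal M_\infty$ has at most two points. The Bayes risk $H(\nu)$ is the total variance of $P_t$ under $\nu$. So A3 holds and $R_{\rm stat}=0$.

By (3), $R_\infty=0$ exactly when every mixture of the $P_t$ with mean $P_{-\infty}$ or $P_\infty$ is concentrated at that mean. This is the extreme point property. Theorems 3 and 4 complete the proof. □
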